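\documentclass[11pt,fleqn]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz-cd}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fc}{\mathfrak c}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fk}{\mathfrak k}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\ad}{ad}

\begin{document}

\title[Lipschitz frame averaging]{Leray-Schauder Mappings for Lipschitz Frame Averaging over All Euclidean Symmetry Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every closed group of isometries of $\R^d$, we construct a weighted frame which makes an arbitrary model exactly invariant with $O(d^3\log^2 d)$ evaluations, and which multiplies its Lipschitz constant by $O(d^{7/2}\log^2 d)$. The constants are absolute, so the same bounds hold for finite, continuous and noncompact groups. This answers, for invariant models, a question of Dym, Lawrence and Siegel, and we show that a polynomial loss cannot be avoided. The construction uses Leray-Schauder weights on the orbit space, at the few scales where an orbit may fail to be flat.
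\end{abstract}

\maketitle

\section{Introduction}

Invariant learning deals with targets that do not change when a group $G$ acts on the input, as happens for point clouds, molecules, graphs and crystals. A generic network $f$ can be made invariant by evaluating it on a canonical representative of each orbit \cite{Kaba}, or by averaging it over a few representatives, called a frame \cite{Puny}. The representatives may also carry weights that depend on the input \cite{Kim,PC,DLS}. The resulting model is
\begin{equation}\label{eqn:frame}
\I f(x)=\sum_{i=1}^N w_i\,f(y_i),\qquad y_i\in Gx,\quad w_i\geq0,\quad \sum_i w_i=1,
\end{equation}
where the points and the weights depend only on the orbit $Gx$. The \emph{size} $N$ is the number of forward passes through $f$.

The difficulty is that $\I f$ may be much less regular than $f$. Dym, Lawrence and Siegel \cite{DLS} showed that canonicalization destroys continuity for the usual groups, and that small unweighted frames can do so as well. The effect of such discontinuities on generalization is studied in \cite{SFHD}. Weighted frames that preserve continuity were constructed in \cite{DLS} for permutations and for rotations of point clouds. That article left open how small such frames can be, and whether stronger regularity, such as a Lipschitz bound, can be preserved. A Lipschitz bound is what one needs in order to certify robustness. We call the least $L$ such that $\Lip(\I f)\leq L\Lip(f)$ for all $f$ the \emph{loss} of the frame. The problem is then to decide which groups have frames of moderate size and moderate loss.

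Several approaches address parts of this problem. Averaging over all of a compact group has loss $1$, but its size can be infinite, and it is not available for noncompact groups. For $n$ points in $\R^k$, the frames of \cite{DLS} on the whole space have size bounds exponential in $k$. For permutations of distinct points, frames of linear size are given in \cite{DLS}, and the least size is studied in \cite[Appendix A]{VK}. These results concern continuity and particular groups. Bilipschitz embeddings of orbit spaces are known in great generality \cite{EB,Zol,CIM,BDMQV}. They replace the input by a vector of features, and do not symmetrize a given model. To our knowledge, no bounds on size and loss that depend on the dimension alone have been published, even exponential ones.

We start from the use of Leray-Schauder mappings in operator learning by Zappala \cite{Zap}. There, a linear projection is replaced by weights computed from the distances to the points of a net. Since only distances are involved, these weights make sense on an orbit space, which has no linear structure. We use them to choose a nearby orbit from a net, and we refine a representative by passing to finer nets. Every scale at which we do so adds to the size and to the loss, and there are infinitely many scales. The main step is to show that all but $O(d^2\log d)$ of them can be skipped. Across a run of skipped scales the orbit is nearly flat, and one transversal slice selects a stable representative, however long the run is.

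As a result, \emph{every} closed group of isometries of $\R^d$ has a frame of size $O(d^3\log^2d)$ and loss $O(d^{7/2}\log^2d)$. Nothing in the bounds depends on the order of the group or on the weights of its representation. Neither quantity can be subpolynomial: size greater than $d/4$ can be necessary \cite{DLS}, and we show that loss $\Omega(\sqrt d)$ can be necessary even at size $2^d$. We do not determine the optimal exponents, and we do not treat equivariant outputs. The size counts evaluations of $f$, and not the time needed to find the frame.

The proof borrows several tools. We make the weights sparse with the exponential shifts of \cite{MPX,MPVX} and the local lemma, as is done for doubling spaces in \cite{Fil}, and we round them by a threshold as in \cite{KT}. Random maps that are Lipschitz on average are central to \cite{LN}, and for the integer lattice to \cite{KORW}. The commutator argument is the classical one of Frobenius and Bieberbach, see \cite{Buser}. Quantitative versions of it were applied to orbit spaces in \cite{EB}. Counting bad scales by means of a monotone quantity is the method of quantitative stratification \cite{CN}.

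Section~\ref{sec:theory} contains the statements and their proofs. Section~\ref{sec:algo} describes the resulting procedure, and Section~\ref{sec:ex} specializes the bounds to groups used in applications.

\section{Theoretical Construction}\label{sec:theory}

We first recall the mappings of \cite{LS} in the form used in \cite{Zap}. Given an $\epsilon$-net $\{x_1,\ldots,x_n\}$ of a compact subset of a Banach space, one sets
\begin{equation}\label{eqn:LS}
\mu_i(x)=(\epsilon-\|x-x_i\|)_+,\qquad P_nx=\frac{\sum_i\mu_i(x)x_i}{\sum_i\mu_i(x)}.
\end{equation}
On an orbit space we can keep the weights $\mu_i$, but there are no convex combinations. We will instead choose one of the centers of positive weight, according to a parameter $u\in[0,1)$.

Let $E(d)$ be the isometry group of Euclidean space $(\R^d,|\cdot|)$, and let $G\leq E(d)$ be a closed subgroup. Its orbits are closed. We denote by $X$ the set of orbits, by $\rho(p,q)$ the distance between two orbits, and by $o$ the orbit of $0$. For every $x\in p$ there is $y\in q$ with $|x-y|=\rho(p,q)$. By choosing such points and comparing volumes, we see that
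\begin{equation}\label{eqn:packing}
\text{an $s$-separated subset of a ball of radius $R$ in $X$ has at most $(1+2R/s)^d$ points.}
\end{equation}
Balls $B(z,R)$ are closed, and $C$ denotes an absolute constant whose value may change.

\begin{theorem}\label{thm:main}
Let $G\leq E(d)$ be a closed subgroup. There is a map $\sigma:X\times[0,1)\longrightarrow\R^d$ such that, for all $p,q\in X$:
\begin{itemize}
\item[(i)] $\sigma(p,u)\in p$ and $|\sigma(p,u)|\leq C\sqrt d\,\rho(p,o)$ for all $u$;
\item[(ii)] $\sigma(p,\cdot)$ is a step function with at most $N$ steps, where $N\leq Cd^3\log^2(2d)$;
\item[(iii)] $\int_0^1|\sigma(p,u)-\sigma(q,u)|\,du\leq L\rho(p,q)$, where $L\leq Cd^{7/2}\log^2(2d)$.
\end{itemize}
\end{theorem}

Before proving the theorem, we derive the statement about frames.

\begin{corollary}\label{cor:frame}
For $f:\R^d\longrightarrow Y$, with $Y$ a normed space, let $\I f(x)=\int_0^1f(\sigma(Gx,u))\,du$. Then $\I$ is a linear projection onto the invariant functions, and it has the form \eqref{eqn:frame} with size $N$. It preserves continuity. If $f$ has a concave nondecreasing modulus of continuity $\omega(t)$, then $\I f$ has modulus $\omega(Lt)$. In particular, $\Lip(\I f)\leq L\Lip(f)$.
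\end{corollary}
\begin{proof}
The first assertion follows from (i) and (ii). If $x_n\to x$, then the functions $\sigma(Gx_n,\cdot)$ take values in a fixed ball and converge in $L^1$ to $\sigma(Gx,\cdot)$. A continuous $f$ is bounded and uniformly continuous on that ball, so $\I f(x_n)\to\I f(x)$. The assertion on moduli follows from Jensen's inequality, (iii), and $\rho(Gx,Gy)\leq|x-y|$.
\end{proof}

\begin{remark}
When $G$ is compact, choose $g_i\in G$ with $g_i^{-1}x=y_i$ in \eqref{eqn:frame}. The measures $\sum_iw_i\delta_{g_i}$ then form a weighted frame in the sense of \cite{DLS}, and its invariant projection is $\I$.
\end{remark}

We begin the proof with a single scale. The weights \eqref{eqn:LS} can be positive on exponentially many centers at once. We avoid this by letting the radius $\epsilon$ depend on the center and on the input.

\begin{lemma}\label{lem:LS}
There is an integer $M=M(d)\leq Cd\log(2d)$ with the following property. For every compact $X_0\subset X$ containing $o$ and every $r>0$, there is a map $c:X_0\times[0,1)\longrightarrow X_0$ with finite range such that, for all $p,q\in X_0$:
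\begin{itemize}
\item[(a)] $\rho(p,c(p,u))\leq3r$ for all $u$, and $c(p,u)=o$ whenever $\rho(p,o)\leq r/4$;
\item[(b)] $c(p,\cdot)$ is a right continuous step function with at most $4M$ jumps;
\item[(c)] the set $\{u:c(p,u)\neq c(q,u)\}$ has measure at most $360M\rho(p,q)/r$.
\end{itemize}
\end{lemma}
\begin{proof}
We may assume that $r=1$. Let $\{p_0=o,p_1,\ldots,p_n\}$ be a maximal $1$-separated subset of $X_0$, and put $\delta=1/(30M)$. Given shifts $\beta_i^t\geq0$, with $t=1,\ldots,M$, define
\[
\varphi_i^t(p)=\beta_i^t-\rho(p,p_i),\qquad
\mu_i^t(p)=\big(\delta+\varphi_i^t(p)-\max_l\varphi_l^t(p)\big)_+ .
\]
Each $\mu_i^t$ is $2$-Lipschitz, and $\max_i\mu_i^t=\delta$. We have $\max_l\varphi_l^t\geq-1$. Hence, if all shifts are at most $1$, then $\mu_i^t(p)>0$ implies $\rho(p,p_i)\leq3$.

Choose the shifts independently from the exponential distribution of rate $M$. Let $W$ be a maximal $\delta$-separated subset of $X_0$. For $w\in W$, the set $I(w)=\{i:\rho(w,p_i)\leq4\}$ has at most $9^d$ elements by \eqref{eqn:packing}. Let $K_t(w)$ count those scores $\varphi_i^t(w)$, $i\in I(w)$, which are within $3\delta$ of the largest of them.

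For $1\leq k<|I(w)|$, condition on the value $\tau$ of the $(k+1)$-st largest of these scores and on the set of indices of the $k$ larger ones. These $k$ scores are then independent. By lack of memory, each is at most $\tau+3\delta$ with probability at most $1-e^{-3\delta M}\leq1/10$. Therefore $\Pr(K_t(w)\geq k+1)\leq10^{-k}$, and $\mathbb E\,5^{K_t(w)-1}\leq2$. Markov's inequality gives
\[
\Pr\Big(\sum_{t=1}^MK_t(w)>2M\Big)\leq(2/5)^M .
\]
Call $w$ bad if this event occurs, or if $\beta_i^t>1$ for some $t$ and some $i\in I(w)$. This has probability at most $(2/5)^M+M9^de^{-M}\leq2M9^d(2/5)^M$.

The Lov\'asz local lemma \cite{AS} says that finitely many events of probability at most $\pi_0$, each independent of the collection of all but at most $D$ of the events (itself included), can be avoided simultaneously if $e\pi_0D\leq1$. The events at $w$ and $w'$ share a variable only if $\rho(w,w')\leq8$, so we may take $D=(1+480M)^d$. The condition holds for $M=\lceil Cd\log(2d)\rceil$ with $C$ large. We fix shifts for which no $w$ is bad. Every index lies in some $I(w)$, so all shifts are at most $1$.

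Given $p\in X_0$, take $w\in W$ with $\rho(p,w)\leq\delta$. If $\mu_i^t(p)>0$, then $i$ is counted by $K_t(w)$. Thus at most $2M$ of the weights $\mu_i^t(p)$ are positive. We now raise every $\beta_0^t$ to $1$. This does not increase any weight with $i\neq0$, so at most $3M$ weights are positive at each point. If $\rho(p,o)\leq1/4$, then $\varphi_0^t(p)\geq3/4$ and $\varphi_i^t(p)\leq1/4$ for $i\neq0$, so only the weights with $i=0$ are positive.

Write $u=(t-1+\theta)/M$ with $\theta\in[0,1)$. Set $c(p,u)=p_i$, where $i$ is the least index with $\mu_i^t(p)>\theta\delta$. Properties (a) and (b) follow. If $c(p,u)\neq c(q,u)$, then $\theta\delta$ lies between $\mu_i^t(p)$ and $\mu_i^t(q)$ for some $i$. The measure of such $u$ is at most
\[
\frac1{M\delta}\sum_{t,i}|\mu_i^t(p)-\mu_i^t(q)|\leq30\cdot6M\cdot2\rho(p,q),
\]
which is (c).
\end{proof}

We next study the shape of the orbits. We write $gx=A_gx+g(0)$ for $g\in E(d)$, and regard isometries as $(d+1)\times(d+1)$ matrices. The Lie algebra of $E(d)$ consists of the vector fields $\xi(x)=B_\xi x+\xi(0)$ with $B_\xi$ skew-symmetric. The form $\langle\xi,\eta\rangle=\operatorname{tr}(B_\xi^TB_\eta)$ is positive semidefinite and invariant under conjugation. Its seminorm is $\|\xi\|=\|B_\xi\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. Since $e^\xi x-x=\int_0^1e^{tB_\xi}\xi(x)\,dt$, we have
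\begin{equation}\label{eqn:basic}
\begin{gathered}
|\xi(x)-\xi(y)|\leq\|\xi\|\,|x-y|,\qquad |e^\xi x-x|\leq|\xi(x)|,\\
|e^\xi x-x-\xi(x)|\leq\tfrac12\|\xi\|\,|\xi(x)| .
\end{gathered}
\end{equation}
If $\|A_g-I\|_F\leq1$, then the principal logarithm of $g$ lies in the Lie algebra, and $\|\log g\|\leq2\|A_g-I\|_F$. If $\|\xi\|\leq1$, then $\log e^\xi=\xi$ and $\|A_{e^\xi}-I\|_F\leq\|\xi\|$. We put
\[
\varepsilon=1/100,\qquad \Xi=\{\xi:\|\xi\|\leq\varepsilon,\ e^\xi\in G\}.
\]
Until the proof of Theorem~\ref{thm:main}, we assume that
\begin{equation}\label{eqn:noline}
\text{$G$ contains no nontrivial one-parameter group of translations.}
\end{equation}
Equivalently, the form $\langle\cdot,\cdot\rangle$ is positive definite on the Lie algebra $\fg$ of $G$.

The following lemma says that, above a scale $a$, small discrete motions in $G$ can be treated as continuous ones.

\begin{lemma}\label{lem:flow}
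Let $x\in\R^d$ and $a>0$, and let $\eta$ lie in the real span of $\{\xi\in\Xi:|\xi(x)|\leq a\}$. Then $\dist(e^\eta x,Gx)\leq\sqrt d\,a$.
\end{lemma}
\begin{proof}
By \eqref{eqn:noline}, every field splits uniquely and linearly as $\xi=\xi'+\xi''$, with $\xi'\in\fg$ and $\xi''\perp\fg$. Let $\fc=\{\zeta:\zeta\perp\fg,\ [\zeta,\fg]=0\}$. By invariance of the form, $\fc$ is a subalgebra. Moreover $\fc\cap\fg=0$.

Let $\xi\in\Xi$. The operator $e^{\ad\xi}$ preserves $\fg$. The eigenvalues of $\ad\xi$ have modulus at most $2\varepsilon$, so $\ad\xi$ is the principal logarithm of $e^{\ad\xi}$. It is therefore a polynomial in $e^{\ad\xi}$, and it preserves $\fg$. Thus $[\xi'',\fg]\subset\fg$. By invariance $[\xi'',\fg]\perp\fg$, so $[\xi'',\fg]=0$. It follows that $e^{\xi''}=e^{-\xi'}e^\xi\in G$, and hence $\xi''\in\Xi\cap\fc$.

We claim that the elements of $\Gamma=\exp(\Xi\cap\fc)$ commute. The identity is isolated in $\Gamma$, because an element of $G$ close to the identity has its logarithm in $\fg$. For $g,h\in E(d)$, the commutator $[g,h]=g^{-1}h^{-1}gh$ satisfies
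\begin{equation}\label{eqn:comm}
\begin{gathered}
\|A_{[g,h]}-I\|_F\leq2\|A_g-I\|_F\|A_h-I\|_F,\\
[g,h](0)=(A_hA_g)^{-1}\big((A_g-I)h(0)-(A_h-I)g(0)\big).
\end{gathered}
\end{equation}
For $\zeta_1,\zeta_2\in\Xi\cap\fc$, the curve $t\mapsto\log[e^{t\zeta_1},e^{t\zeta_2}]$ is therefore defined and real analytic on $[0,1]$, with seminorm at most $4\varepsilon^2\leq\varepsilon$. It lies in $\fc$ for small $t$ by the Baker-Campbell-Hausdorff formula, and so it does for all $t$. Hence $\Gamma$ is closed under commutators.

Fix $g,h\in\Gamma$, and set $h_0=h$ and $h_{k+1}=[g,h_k]$. By \eqref{eqn:comm} we have $\|A_{h_k}-I\|_F\leq(2\varepsilon)^k$ and $|h_{k+1}(0)|\leq\varepsilon|h_k(0)|+(2\varepsilon)^k|g(0)|$. So $h_k$ tends to the identity, and it equals the identity for large $k$.

Suppose that $A=A_g$ commutes with $A_{h_{k+1}}$, and put $B=A_{h_k}$. Then $A$ commutes with $B^{-1}AB$. For each complex spectral projection $Q$ of $A$, the orthogonal projections $Q$ and $B^{-1}QB$ commute and are at distance at most $2\varepsilon<1$, so they are equal. Thus $A$ commutes with $B$. By downward induction, $A_g$ commutes with $A_h$. Hence $h_1$ is the translation by some vector $v$, and $h_{k+1}$ is the translation by $(I-A_g^{-1})^kv$. This vanishes for large $k$, and $I-A_g^{-1}$ is a normal matrix, so $A_gv=v$. Taking iterated commutators of $h$ with $h_1$ gives $A_hv=v$ in the same way. By \eqref{eqn:comm}, we now have $v=(A_g-I)h(0)-(A_h-I)g(0)$, and both terms are orthogonal to $v$. So $v=0$, and the claim follows.

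Taking logarithms, we find that the span of $\Xi\cap\fc$ is abelian. Commuting skew-symmetric matrices span at most $d/2$ dimensions and constant fields span $d$ dimensions, so this span has dimension at most $2d$. We can therefore write $\eta''=\sum_{i=1}^kt_i\xi_i''$, with $k\leq2d$, $\xi_i\in\Xi$ and $|\xi_i(x)|\leq a$. Round each $t_i$ independently to an adjacent integer $n_i$ of mean $t_i$, and put $\theta=\sum_i(t_i-n_i)\xi_i$. Then $\mathbb E|\theta(x)|^2\leq ka^2/4$, so $|\theta(x)|\leq\sqrt d\,a$ for some choice of the $n_i$. Finally,
\[
g:=e^\eta e^{-\theta}=e^{\eta'}\prod_i\big(e^{\xi_i''}\big)^{n_i}\,e^{-\theta'}\in G,
\]
and $|e^\eta x-gx|=|e^\theta x-x|\leq|\theta(x)|$ by \eqref{eqn:basic}.
\end{proof}

We now define the quantity which detects the scales that cannot be skipped. Let $\mathcal U=\{U\in O(d):\|U-I\|_F<\varepsilon/4\}$. For $x\in\R^d$ and $r>0$, set
\begin{align*}
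S(x,r)&=\{g\in G:|gx-x|\leq r\},\\
\Omega(x,r)&=\{A_gU:g\in S(x,r),\ U\in\mathcal U\},\\
\fh(x,r)&=\operatorname{span}\{\xi\in\Xi:|\xi(x)|\leq r\}.
\end{align*}
Let $\nu(x,r)$ be the measure of the open set $\Omega(x,r)$ for the Haar probability measure of $O(d)$. Let $\kappa(x,r)$ be the largest dimension of a subspace of $\fh(x,r)$ on which $|\xi(x)|\leq r\|\xi\|$. We put
\[
\Phi(x,r)=\lfloor\log_2\nu(x,r)\rfloor+\dim\fh(x,r)+\kappa(x,r).
\]
Informally, as $r$ grows the first term records new sheets of the orbit, the second records discrete directions that start to look continuous, and the third records continuous directions that close up.

\begin{lemma}\label{lem:Phi}
Each of the three summands $F$ of $\Phi$ is nondecreasing in $r$, depends on $x$ only through its orbit, and satisfies
\begin{equation}\label{eqn:interleave}
F(q,r)\leq F\big(p,r+2\rho(p,q)\big)\qquad\text{for all }p,q\in X.
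\end{equation}
The values of $\Phi$ are integers in an interval of length $m\leq Cd^2\log(2d)$.
\end{lemma}
\begin{proof}
Monotonicity is clear. Replacing $x$ by $gx$ conjugates all the sets involved, and preserves the Haar measure and the seminorm. For $r'=r+2|x-y|$, the triangle inequality and \eqref{eqn:basic} give
\begin{equation}\label{eqn:inclusions}
S(y,r)\subset S(x,r'),\qquad \fh(y,r)\subset\fh(x,r').
\end{equation}
They also show that $|\xi(y)|\leq r\|\xi\|$ implies $|\xi(x)|\leq r'\|\xi\|$. This proves \eqref{eqn:interleave}. The last two summands lie between $0$ and $d(d+1)/2$. Since $O(d)$ lies in a ball of radius $\sqrt d$ in $\R^{d^2}$, it is covered by at most $(1+800\sqrt d)^{d^2}$ translates of $\mathcal U$. Hence $(1+800\sqrt d)^{-d^2}\leq\nu\leq1$.
\end{proof}

To each $z\in\R^d$ and $R>0$ we attach a rule for choosing representatives near $z$. Put $b=1000R$. Fix a subspace $\fp\subset\fh(z,b)$ of largest dimension on which the quadratic form $|\xi(z)|^2-b^2\|\xi\|^2$ is positive definite. By Sylvester's law of inertia, $\fp$ has codimension $\kappa(z,b)$ in $\fh(z,b)$. Let $T=\{\xi(z):\xi\in\fp\}$, and let $P$ be the orthogonal projection of $\R^d$ onto $T$. Every $w\in T$ equals $\xi_w(z)$ for a unique $\xi_w\in\fp$, which depends linearly on $w$, and
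\begin{equation}\label{eqn:xiw}
\|\xi_w\|\leq|w|/b .
\end{equation}
For each orbit $q$ that meets $B(z,R)$, we fix a point
\[
\pi_{z,R}(q)\in\operatorname*{argmin}_{y\in q\cap B(z,R)}|P(y-z)|,
\]
and we take $\pi_{z,R}(q)=z$ if $z\in q$. Thus we choose a point of the orbit, within the ball, that is closest to the slice $z+T^\perp$. Although the rule is defined at scale $R$, it remains stable down to any scale at which $\Phi$ has not yet changed.

\begin{lemma}\label{lem:slice}
Let $p\in X$ and $a>0$ satisfy $\dist(z,p)\leq R/4$ and $\Phi(p,a)=\Phi(p,2000R)$. If an orbit $q$ meets $B(z,R)$ and $\rho(p,q)\leq a$, then
\[
|\pi_{z,R}(q)-\pi_{z,R}(p)|\leq200\sqrt d\,a .
\]
\end{lemma}
\begin{proof}
Put $\alpha=\sqrt d\,a$. Both points lie in $B(z,R)$, so we may assume that $\alpha<R/100$. By monotonicity, each summand of $\Phi(p,\cdot)$ is constant on $[a,2b]$. Write $\fh=\fh(z,b)$. For every $y\in p\cap B(z,2R)$, it follows from \eqref{eqn:interleave} and \eqref{eqn:inclusions} that
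\begin{equation}\label{eqn:constant}
\fh(y,a)=\fh=\fh(y,2b),\qquad\kappa(y,a)=\kappa(z,b),\qquad\nu(y,2b)<2\nu(y,a).
\end{equation}

We first show that, for such $y$ and all $\xi\in\fh$,
\begin{equation}\label{eqn:tangent}
\dist(\xi(y),T)\leq2a\|\xi\|+\tfrac1{100}|\xi(y)| .
\end{equation}
By \eqref{eqn:constant} there is a subspace $\fk\subset\fh$ of dimension $\kappa(z,b)$ on which $|\zeta(y)|\leq a\|\zeta\|$. On $\fk$ we have $|\zeta(z)|\leq(a+2R)\|\zeta\|\leq b\|\zeta\|$. So $\fk\cap\fp=0$, and $\fh=\fp\oplus\fk$ by dimension. Write $\xi=\xi_w+\zeta$ with $w\in T$ and $\zeta\in\fk$. Then \eqref{eqn:basic} and \eqref{eqn:xiw} give
\[
|\xi(y)-w|\leq2R\|\xi_w\|+a\big(\|\xi\|+\|\xi_w\|\big)\leq a\|\xi\|+\tfrac3{1000}|w| .
\]
This implies $|w|\leq2(|\xi(y)|+a\|\xi\|)$, and substituting back gives \eqref{eqn:tangent}.

Second, we show that all $y,y'\in p\cap B(z,2R)$ satisfy
\begin{equation}\label{eqn:graph}
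|y-y'|\leq2|P(y-y')|+6a .
\end{equation}
Write $y'=gy$ with $g\in S(y,4R)$. The sets $\Omega(y,a)$ and $A_g\Omega(y,a)$ have the same measure and lie in $\Omega(y,2b)$, so they intersect by \eqref{eqn:constant}. Hence there are $s_1,s_2\in S(y,a)$ with $\|A_{gs_1}-A_{s_2}\|_F\leq\varepsilon/2$. It follows that $gs_1s_2^{-1}=e^\xi$ with $\xi\in\Xi$, and that $|e^\xi y-y'|\leq2a$. By \eqref{eqn:basic},
\[
|\xi(y)|\leq2|e^\xi y-y|\leq2|y-y'|+4a\leq2b,
\]
so $\xi\in\fh(y,2b)=\fh$. Using \eqref{eqn:basic} and \eqref{eqn:tangent}, we obtain
\[
\dist(y'-y,T)\leq2a+\tfrac1{200}|\xi(y)|+\tfrac1{50}a+\tfrac1{100}|\xi(y)|\leq3a+\tfrac12|y-y'| .
\]
Since $|y-y'|\leq|P(y-y')|+\dist(y'-y,T)$, this proves \eqref{eqn:graph}.

Third, we find a point of $p$ close to the slice. Take $x\in p$ with $|x-z|\leq R/4$. For $w\in T$ with $|w|\leq R/2$, define $\Delta(w)=e^{\xi_w}x-z-w$. We have $\|\xi_w\|\leq1/2000$ and $|\xi_w(x)|\leq R$, so
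\[
|\Delta(w)|\leq|x-z|+|\xi_w(x)-\xi_w(z)|+|e^{\xi_w}x-x-\xi_w(x)|\leq R/3 .
\]
By Brouwer's theorem, the continuous map $w\mapsto-P\Delta(w)$ has a fixed point $w$, and $|w|\leq R/3$. For this $w$ we have $P(e^{\xi_w}x-z)=0$ and $|e^{\xi_w}x-z|\leq2R/3$. Since $\xi_w\in\fh=\fh(x,a)$, Lemma~\ref{lem:flow} gives a point $y_*\in p$ with
\[
|P(y_*-z)|\leq\alpha,\qquad|y_*-z|\leq2R/3+\alpha .
\]

Finally, $q$ contains a point within $a$ of $y_*$. That point lies in $B(z,R)$, so $|P(\pi_{z,R}(q)-z)|\leq2\alpha$ by minimality. Choose $y\in p$ within $a$ of $\pi_{z,R}(q)$. Then $y\in B(z,2R)$ and $|P(y-y_*)|\leq4\alpha$, so $|y-y_*|\leq14\alpha$ by \eqref{eqn:graph}. Therefore $|\pi_{z,R}(q)-y_*|\leq15\alpha$. The same bound holds with $p$ in place of $q$, and the lemma follows.
\end{proof}

We can now combine the scales, at first on a bounded set of orbits.

\begin{proposition}\label{prop:local}
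Assume \eqref{eqn:noline}. For every $r_0>0$, there is a map $\sigma$ satisfying (i)--(iii) of Theorem~\ref{thm:main} on $X_0=\{p:\rho(p,o)\leq r_0/4\}$, with constants independent of $r_0$.
\end{proposition}
\begin{proof}
For $j\geq0$, put $r_j=2^{-j}r_0$ and $R_j=20r_j$. Let $c_j$ be the map of Lemma~\ref{lem:LS} for the compact set $X_0$ at scale $r_j$. Note that $c_0$ is identically $o$. We say that level $j$ is \emph{marked} for $(p,u)$ if $j=0$, or if
\begin{equation}\label{eqn:marked}
\Phi\big(c_j(p,u),7r_j\big)<\Phi\big(c_j(p,u),10^5r_j\big).
\end{equation}
This condition depends only on $j$ and on the center $c_j(p,u)$.

Since $\rho(p,c_j(p,u))\leq3r_j$, inequality \eqref{eqn:interleave} has two consequences. First, every marked level $j\geq1$ belongs to
\[
J(p)=\{j\geq1:\Phi(p,r_j)<\Phi(p,2^{17}r_j)\}.
\]
This set does not depend on $u$. Summing the increments of $\Phi(p,\cdot)$ along each residue class modulo $17$, we find that $|J(p)|\leq17m$. Second,
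\begin{equation}\label{eqn:unmarked}
\text{if $j$ is not marked, then $\Phi(p,\cdot)$ is constant on $[13r_j,(10^5-6)r_j]$.}
\end{equation}

Let $0=j_0<j_1<\cdots<j_n$ be the marked levels for $(p,u)$. We set $z_0=0$ and
\begin{equation}\label{eqn:chain}
z_{k+1}=\pi_{z_k,R_{j_k}}\big(c_{j_{k+1}}(p,u)\big)\quad(0\leq k<n),\qquad\sigma(p,u)=\pi_{z_n,R_{j_n}}(p).
\end{equation}
By induction $z_k\in c_{j_k}(p,u)$, so $\dist(z_k,p)\leq3r_{j_k}\leq R_{j_k}/4$. The next orbit in the chain is within $3r_{j_k}$ of $p$, and hence meets $B(z_k,R_{j_k})$. So \eqref{eqn:chain} is well defined, and $\sigma(p,u)\in p$. For fixed $p$, this point is determined by the centers $c_j(p,u)$ with $j\in J(p)$. By Lemma~\ref{lem:LS}(b), the function $\sigma(p,\cdot)$ has at most $1+68mM$ steps. This proves (ii).

Let $p\neq q$ be in $X_0$, so that $\rho(p,q)\leq r_1$. Let $\ell_*\geq1$ be the largest level with $r_{\ell_*}\geq\rho(p,q)$. Given $u$, let $\ell=\ell(u)$ be the least $j\in J(p)\cup J(q)$ such that $j\leq\ell_*$ and $c_j(p,u)\neq c_j(q,u)$. If there is no such $j$, let $\ell=\ell_*$. We claim that
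\begin{equation}\label{eqn:pointwise}
|\sigma(p,u)-\sigma(q,u)|\leq C\sqrt d\,r_{\ell}.
\end{equation}

Among the levels $j<\ell$, the pairs $(p,u)$ and $(q,u)$ have the same marked levels, with the same centers. Let $i$ be the last of these, and let $z$ be the common point of the two chains at level $i$. The next points of the chains are $y=\pi_{z,R_i}(p')$ and $y'=\pi_{z,R_i}(q')$. Here $p'$ is either $p$ or a center $c_j(p,u)$ with $j\geq\ell$, and similarly for $q'$. In particular, both $p'$ and $q'$ are within $4r_\ell$ of $p$.

If $i=\ell-1$, then $|y-y'|\leq2R_i=80r_\ell$. Otherwise, the levels $i+1,\ldots,\ell-1$ are not marked. Consecutive intervals in \eqref{eqn:unmarked} overlap, and their union contains $[26r_\ell,2000R_i]$. We can therefore apply Lemma~\ref{lem:slice} with $a=26r_\ell$, once to $p'$ and once to $q'$, and we get $|y-y'|\leq C\sqrt d\,r_\ell$. After $y$ and $y'$, each chain moves by at most $\sum_{j\geq\ell}R_j=40r_\ell$. This proves \eqref{eqn:pointwise}.

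By Lemma~\ref{lem:LS}(c) and $r_{\ell_*}<2\rho(p,q)$, we have
\[
\int_0^1r_{\ell(u)}\,du\leq r_{\ell_*}+\sum_{j\in J(p)\cup J(q)}r_j\,\frac{360M\rho(p,q)}{r_j}\leq CmM\rho(p,q).
\]
Together with \eqref{eqn:pointwise}, this gives (iii).

Lastly, $c_j(o,u)=o$ for all $j$, so $\sigma(o,u)=0$. For $q=o$ and $p\neq o$, Lemma~\ref{lem:LS}(a) shows that $r_{\ell(u)}<4\rho(p,o)$ for all $u$. Hence \eqref{eqn:pointwise} gives the bound in (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume \eqref{eqn:noline} first. Let $\sigma_n$ be the map of Proposition~\ref{prop:local} for $r_0=n$. For fixed $p$ and large $n$, the function $\sigma_n(p,\cdot)$ is described by $N-1$ ordered breakpoints in $[0,1]$ and by $N$ values in the compact set $p\cap B(0,C\sqrt d\,\rho(p,o))$, with repetitions allowed. Take the limits of these data along one free ultrafilter on $\mathbb N$, the same for all $p$. They define a step function $\sigma(p,\cdot)$ satisfying (i) and (ii). It is the $L^1$ limit of $\sigma_n(p,\cdot)$ along the ultrafilter, so (iii) holds as well.

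If \eqref{eqn:noline} fails, let $V\neq0$ be the largest linear subspace whose translations all belong to $G$. It is invariant under every $A_g$, so $G$ acts on $\R^d/V\cong V^\perp$ through a group of isometries $G'$. This group is closed. Indeed, a convergent sequence in $G'$ lifts to elements $g_n\in G$ with $g_n(0)\in V^\perp$ bounded, and these have a subsequence converging in $G$. Every orbit of $G$ is a union of cosets of $V$. Hence $p\mapsto p\cap V^\perp$ is an isometry from $X$ onto $V^\perp/G'$, and a map $\sigma$ for $G'$ serves for $G$ with the same bounds. We conclude by induction on $d$, the case of dimension $0$ being trivial.
\end{proof}

We close the section by showing that a polynomial loss is necessary, even for frames of exponential size. The argument is a weighted form of the isoperimetric bound for lattice tilings, compare \cite{KORW}.

\begin{proposition}\label{prop:lower}
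Let $d\geq2$, and let $G$ be a lattice of translations of $\R^d$ with covolume $1$ and shortest nonzero vector of length $\lambda$. Every operator \eqref{eqn:frame} of size $N$ and loss $L$ satisfies $L+1\geq\frac12\lambda N^{-1/d}$.
\end{proposition}
\begin{proof}
We may assume that $L<\infty$. Let $\psi(y)$ be the weight of the point $y$ in its own orbit. Fix $x,h\in\R^d$, and set
\[
f(x+\gamma)=\tfrac\lambda2\operatorname{sign}\big(\psi(x+\gamma)-\psi(x+h+\gamma)\big),\qquad\gamma\in G .
\]
This function is $1$-Lipschitz on $x+G$, and we extend it to a $1$-Lipschitz function on $\R^d$. Then
\[
L|h|\geq\I f(x)-\I f(x+h)\geq\frac\lambda2\sum_{\gamma\in G}|\psi(x+\gamma)-\psi(x+h+\gamma)|-|h| .
\]
In particular, $\psi$ is Lipschitz. Integrating over a fundamental domain and applying Fatou's lemma, we get $\|\partial_i\psi\|_1\leq2(L+1)/\lambda$ for each $i$. Integration over a fundamental domain also shows that $\|\psi\|_1=1$, and that $\{\psi>0\}$ has volume at most $N$. The inequalities of H\"older and of Gagliardo-Nirenberg now give
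\[
1\leq N^{1/d}\|\psi\|_{d/(d-1)}\leq N^{1/d}\prod_{i=1}^d\|\partial_i\psi\|_1^{1/d}\leq\frac{2(L+1)N^{1/d}}\lambda ,
\]
as required.
\end{proof}

\begin{remark}
By the Minkowski-Hlawka theorem \cite{CS}, there are lattices of covolume $1$ with $\lambda\geq\sqrt d/C$. For these, every frame of size at most $2^d$ has loss $\Omega(\sqrt d)$. As for the size, every continuity preserving weighted frame for $S_n$ acting on $\R^{2\times n}$ has $N>n/2=d/4$ \cite[Table 1]{DLS}.
\end{remark}

\section{Algorithm}\label{sec:algo}

We now describe the model obtained from Proposition~\ref{prop:local}, for inputs in a ball of radius $r_0/4$. The nets, the shifts and the rules $\pi_{z,R}$ are fixed in advance, and do not depend on the network $f$. For each $u$ we obtain an invariant model $f_u$ from the diagram
\begin{center}
\begin{tikzcd}
B(0,r_0/4)\arrow[rr,"f_u"]\arrow[d,"x\mapsto Gx"'] & & Y\\
X_0\arrow[rr,"{\sigma(\cdot,u)}"] & & \R^d\arrow[u,"f"']
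\end{tikzcd}
\end{center}
Each $f_u$ uses one forward pass and may be discontinuous. Their average over $u$ is the finite sum $\I f$, which Algorithm~\ref{algo:frame} computes.

\begin{algorithm}[h!]
\caption{Lipschitz frame averaging with Leray-Schauder weights.}
\label{algo:frame}
\begin{algorithmic}[1]
\Require{Network $f$, input $x$ with orbit $p$}
\Ensure{Invariant prediction $\I f(x)$}
\State{Find the set of levels $J(p)$}
\State{For each $j\in J(p)$, compute the positive weights $\mu_i^t(p)$ at scale $r_j$}
\State{Cut $[0,1)$ at the jumps of the maps $c_j(p,\cdot)$, $j\in J(p)$, into intervals $I_1,\ldots,I_N$}
\State{For each $I_k$, find the marked levels from \eqref{eqn:marked}}
\State{For each $I_k$, follow the chain \eqref{eqn:chain} to a point $y_k\in p$}
\State{Output $\sum_k|I_k|\,f(y_k)$}
\end{algorithmic}
\end{algorithm}

The first five steps do not involve the parameters of $f$, so they are needed only once for each training input. Approximation results pass from $f$ to $\I f$. Indeed, if $F$ is invariant then $\I f-F=\I(f-F)$, so Theorem~\ref{thm:main}(i) gives
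\[
\sup_{|x|\leq R}\|\I f(x)-F(x)\|\leq\sup_{|y|\leq C\sqrt dR}\|f(y)-F(y)\| .
\]
When $G\leq O(d)$, the radius on the right can be taken to be $R$.

We make no claim that the frame can be found in polynomial time. For $S_n$ acting on adjacency matrices, each $\sigma(\cdot,u)$ is a canonical form for graphs, so computing it is at least as hard as graph isomorphism.

\section{Examples}\label{sec:ex}

Table~\ref{tab:bounds} specializes Corollary~\ref{cor:frame} to some common actions, and compares it with the frames of \cite[Table 1]{DLS} that are defined on the whole input space. The notation $\tilde O$ hides the square of a logarithm, and a dash means that the action is not listed there.

\begin{table}[h!]
\caption{Upper bounds for weighted frames.}\label{tab:bounds}
\centering
\small
\begin{tabular}{l|c|cc}
\hline
 & Continuity \cite{DLS} & \multicolumn{2}{c}{Corollary~\ref{cor:frame}}\\
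Action & Size & Size & Loss\\
\hline
$S_n$ on $\R^{k\times n}$ & $n^{2(k-1)}$ & $\tilde O((kn)^3)$ & $\tilde O((kn)^{7/2})$\\
$SO(k)$ on $\R^{k\times n}$ & $(k-1)!\binom n{k-1}$ & $\tilde O((kn)^3)$ & $\tilde O((kn)^{7/2})$\\
$S_n\times E(k)$ on $\R^{k\times n}$ & -- & $\tilde O((kn)^3)$ & $\tilde O((kn)^{7/2})$\\
$S_n$ on $n\times n$ matrices & -- & $\tilde O(n^6)$ & $\tilde O(n^7)$\\
$SO(3)$ on harmonics of degree $\leq\ell$ & -- & $\tilde O(\ell^6)$ & $\tilde O(\ell^7)$\\
Lattices and space groups in $\R^d$ & -- & $\tilde O(d^3)$ & $\tilde O(d^{7/2})$\\
\hline
\end{tabular}
\end{table}

For small $k$, the frames of \cite{DLS} in the first two rows are smaller than ours, and they are explicit. Our bounds remain polynomial as $k$ grows, and they cover the joint action of permutations and rigid motions which occurs for molecules.

The independence from the group is already visible in low dimension. Consider the circle acting on $\mathbb C^2$ with arbitrary integer weights, its finite cyclic subgroups of arbitrary order, and the screw motion groups of $\R^3$ with arbitrary pitch and angle. By Theorem~\ref{thm:main}, one absolute constant bounds both the size and the loss for all of them.

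\end{document}
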